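# Order-optimal predefined-time differentiation by output injection: the exact condition on a known time-varying bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider signals with $|y^{(n+1)}(t)|\le L(t)$, where $L$ is positive, continuous and known in advance, measured with bounded noise of unknown amplitude. Existing predefined-time exact differentiators for such signals assume $|\dot L|\le ML$. We determine the bounds $L$ for which $n+1$ integrators with a memoryless time-varying output injection can stay, from a predefined time on, within a constant factor of the minimax error. This is required at every instant, for every derivative and for every noise amplitude, so it includes exactness. It is possible if and only if $L$ satisfies a one-sided packing condition, the same for every order. The gains need no singularity.

All monotone bounds satisfy the condition, whereas $|\dot L|\le ML$ is neither necessary nor sufficient. We also prove that if $L$ is only received in real time, no finite-dimensional differentiator whose state depends continuously on $L$ has this accuracy for all nonincreasing bounds with $|\dot L|\le ML$.

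## 1. Introduction

For a constant bound $L$, Levant's differentiator [2] combines three properties. It consists of $n+1$ integrators and an output injection. It is exact without noise. Under noise of unknown amplitude $N$, its errors have the smallest possible order, $L^{j/(n+1)}N^{1-j/(n+1)}$. Variants with fixed or predefined convergence time are available [5, 6, 7]. The optimal constants were attained by Seeber and Haimovich, for first order [10] and recently for every order [11], using differentiators that store the past input.

Levant and Livne [3] allowed a time-varying bound with $|\dot L|\le ML$. Aldana-López et al. [1] redesigned their first-order algorithm to converge before a user-defined time, and left its tuning under noise as future work. The redesign was extended to arbitrary order in [8], and the noise sensitivity caused by singular gains was analyzed in [9].

These works leave open whether the third property survives when $L$ varies. The accuracy estimates of [3] concern noise that is small relative to the current value $L(t)$. When $L$ decays, as in the first example of [1], any fixed noise amplitude eventually leaves that regime. The best possible error then depends on the history of $L$.

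We settle this question for the structure used in [1], at every order. An order-optimal, predefined-time output injection exists exactly when $L$ satisfies the packing condition (4) below. The necessity proof shows that noise can trigger, one after another, all the corrections that the differentiator must keep available after drops of $L$. The sufficiency proof assigns a partition of the time axis to each error amplitude and lets the different amplitudes share their gain.

To our knowledge, the closest results are [3, 8], which allow variable $L$ but are not minimax results, and [10, 11], which are minimax results for constant $L$.

Section 2 states the problem and collects preliminaries. Section 3 contains the characterization and the real-time obstruction. Section 4 gives examples and comparisons, and Section 5 concludes.

**Notation.** We write $\lfloor w\rceil^p=|w|^p\operatorname{sign}(w)$. For an interval $J$ with endpoints $a<b$ and length $|J|$,
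$$\mu(J)=\int_JL,\qquad J^{(c)}=[a-c|J|,\,b],\qquad 3J=[a-|J|,\,b+|J|].$$
The symbol $C_n$ denotes constants that depend only on $n\ge1$ and may change between occurrences.

## 2. Problem statement and preliminaries

### 2.1. Problem statement

Let $L:[0,\infty)\to(0,\infty)$ be continuous. Let $\mathcal Y$ be the set of signals with locally absolutely continuous $n$-th derivative and $|y^{(n+1)}|\le L$ almost everywhere. The measurement $u$ is measurable and locally bounded. Define
$$\omega_j(N,t)=\sup\{f^{(j)}(t):f\in\mathcal Y,\ |f|\le N\text{ on }[0,t]\},\qquad 0\le j\le n. \tag{1}$$
This is the minimax error of causal estimators of $y^{(j)}(t)$ that know $N$ and have unlimited memory. Indeed, $u=0$ is consistent with both $f$ and $-f$, and the midpoint of the values consistent with the data has error at most (1).

An *injection differentiator* is a system
$$w=z_0-u,\qquad \dot z_j=z_{j+1}-h_{j+1}(w,t),\quad 0\le j\le n,\qquad z_{n+1}:=0, \tag{2}$$
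running for $t\ge T_0$. Its initial state $z(T_0)$ may be any function of $u|_{[0,T_0]}$, so any start-up phase is allowed. A solution is a locally absolutely continuous $z$ whose injection $v=(v_1,\dots,v_{n+1})$, $v_{j+1}=z_{j+1}-\dot z_j$, satisfies $v(t)\in\mathcal H(w(t),t)$ almost everywhere. Here $\mathcal H$ is the Filippov regularization of $h$ in $w$ [12]. We write $e_j=z_j-y^{(j)}$.

**Problem 1.** Given $L$ and $T_c>0$, find a constant $K\ge1$ and a differentiator (2), with $T_0\le T_c$ and a global solution for every input, with the following property. For every $t\ge T_c$, $N\ge0$ and $y\in\mathcal Y$ with $|u-y|\le N$ on $[0,t]$, every solution on $[T_0,t]$ satisfies
$$|e_j(t)|\le K\,\omega_j(N,t),\qquad 0\le j\le n. \tag{3}$$

The differentiator is not given $N$. For $N=0$, (3) is exact convergence by time $T_c$, whatever the initial values of the signal.

### 2.2. The minimax error

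**Lemma 1.** For $0<\rho\le t$, let $F_j=r\rho^{-j}+\int_{t-\rho}^t(t-s)^{n-j}L(s)\,ds$.

(a) $\omega_j(r,t)\le C_nF_j$.

(b) If $r>0$ and $\rho$ is the largest number in $(0,t/2]$ with $\int_{t-\rho}^t(t-s)^nL(s)\,ds\le r$, then $F_j\le C_n\omega_j(r,t)$ for all $j$.

(c) $\omega_j(r,t)$ is nondecreasing in $r$, tends to zero with $r$, and satisfies $\omega_j(kr,t)\le k\omega_j(r,t)$ for $k\ge1$.

*Proof.* Let $I_j$ be the integral in $F_j$, so that $I_0\le\rho^jI_j$.

(a) Write $f=p+q$, where $p$ is the Taylor polynomial of degree $n$ at $t-\rho$. Then $|q|\le I_0$ on $[t-\rho,t]$ and $|q^{(j)}(t)|\le I_j$. Markov's inequality gives $|p^{(j)}(t)|\le C_n\rho^{-j}(r+I_0)$.

(b) The function that vanishes up to $t-\rho$ and has $f^{(n+1)}=L$ afterwards shows that $\omega_j\ge I_j/n!$. If $\rho<t/2$, then $r=I_0\le\rho^jI_j$. If $\rho=t/2$, use also $f(s)=r(s/t)^j$.

(c) This follows from (1) and (a). ∎

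### 2.3. Levant's differentiator and the start-up

We use Levant's theorem in the scale-invariant form given by homogeneity.

**Theorem 1** ([2]; see also [4]). There are $k_1,\dots,k_{n+1}$ and $\tau_n$, depending only on $n$, with the following property. Let $L_0,\theta>0$, and use $h_j=k_jL_0^{j/(n+1)}\lfloor w\rceil^{1-j/(n+1)}$ in (2). Suppose that $|y^{(n+1)}|\le L_0$, $|u-y|\le N\le L_0\theta^{n+1}$ and $|e_j(T_0)|\le L_0\theta^{n+1-j}$ for all $j$. Then $|e_j(t)|\le C_nL_0^{j/(n+1)}N^{1-j/(n+1)}$ for $t\ge T_0+\tau_n\theta$.

**Lemma 2.** Let $T_1>0$ and $\bar L=\max_{[0,T_1]}L$. There is a differentiator (2) on $[T_1/2,T_1]$, with constant gains, such that for every $N\ge0$
$$|e_j(T_1)|\le C_n\big(NT_1^{-j}+\bar L^{j/(n+1)}N^{1-j/(n+1)}\big).$$

*Proof.* By scaling, assume $T_1=\bar L=1$. Let $z(1/2)$ consist of the derivatives at $1/2$ of the least-squares polynomial fit of degree $n$ to $u$ on $[0,1/2]$. These are $n+1$ integrals of $u$ against fixed polynomials. The fit reproduces polynomials, so $|e_j(1/2)|\le C_n(1+N)$.

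Now use Theorem 1 with $\theta=1/(2\tau_n)$ and a large $L_0=L_0(n)$. This proves the claim for $N\le1$. For $N\ge1$, it follows from $|\dot e|\le C_n(1+N+|e|)$ and Gronwall's inequality. ∎

### 2.4. The packing condition

**Definition 1.** The bound $L$ satisfies the *packing condition* with constant $\Lambda$ if
$$\sum_k\mu\big(J_k^{(1)}\big)\le\Lambda\,\mu\big(J^{(1)}\big) \tag{4}$$
whenever $J^{(1)}\subset(0,\infty)$ and the $J_k$ are finitely many non-overlapping subintervals of $J$.

Thus doubling disjoint intervals into the past must not count the mass of $L$ too many times. This is a one-sided analogue of the summability condition $D_1$ of Franchi, Pérez and Wheeden [13].

For $0<\delta\le c$, let $P(\delta,c)$ denote the same property with $J_k^{(\delta)}$ and $J^{(c)}$ in place of $J_k^{(1)}$ and $J^{(1)}$.

**Lemma 3.**

(a) If $P(\delta,c)$ holds for one pair, it holds for all pairs. The new constant depends only on the old one and on the two pairs.

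(b) Under (4), there are $C$ and $\alpha\in(0,1)$, depending only on $\Lambda$, such that
$$\mu([x-s,x+s])\le C(s/\ell)^\alpha\mu([x-\ell,x+\ell]),\qquad 0<s\le\ell<x. \tag{5}$$

(c) Every nonnegative monotone function satisfies (4) with $\Lambda=5$.

*Proof.* (a) First, $P(\delta,c)$ implies $P(\delta,\delta)$. Cut $J$ into $\lceil c/\delta\rceil$ equal pieces $I$, so that $I^{(c)}\subset J^{(\delta)}$. Apply $P(\delta,c)$ in each piece, and bound the remaining terms, at most one per cut point, by $\mu(J^{(\delta)})$. In particular, $P(c,c)$ implies $P(\delta,\delta)$ for $\delta\le c$.

It therefore suffices to assume $P(\delta,\delta)$, with constant $\Lambda\ge1$ and $\delta\le1$, and to prove $P(c,c')$ for $c=p\delta/4$ and $c'=2c+1$, where $p\ge4$ is an arbitrary integer. Put
$$\varepsilon=\frac{\delta}{4(c'+1)},\qquad q=\lceil c/\varepsilon\rceil,\qquad R=4\Lambda q.$$

Call a non-overlapping family *sparse* if any two members either have disjoint $c$-extensions or have length ratio at most $\varepsilon$. Every family splits into boundedly many sparse ones: separate the dyadic size classes by residues, and within each class take every $(\lceil2c\rceil+2)$-th interval. Let $S$ be the supremum of $\sum\mu(J_k^{(c)})/\mu(J^{(c')})$ over all $J$ with $J^{(c')}\subset(0,\infty)$ and all sparse families in $J$ with at most $k_0$ members. Then $S\le k_0$. We bound $S$ independently of $k_0$.

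For a member $J_k=[a,a+\ell]$, let $m_i=\mu(J_k^{(i\delta/4)})$. If $m_{i+1}\le Rm_i$ for $1\le i<p$, then $\mu(J_k^{(c)})\le R^p\mu(J_k^{(\delta)})$. These members contribute at most $R^p\Lambda\mu(J^{(c')})$.

For any other member, take the largest $i<p$ with $m_{i+1}>Rm_i$, and set
$$M_k=m_{i+1},\qquad J_k'=[a-(i-1)\delta\ell/4,\ a+\ell/2].$$
Then $\mu(J_k^{(c)})\le R^pM_k$ and $\mu((J_k')^{(\delta)})\ge m_{i+1}-m_0\ge M_k/2$. Go through these members by decreasing length, and select $J_k$ if $J_k'$ is disjoint from the primed intervals already selected. Applying $P(\delta,\delta)$ in $J^{(c)}$ gives
$$\sum_{\rm selected}M_k\le2\Lambda\mu(J^{(c')}).$$

Suppose $J_l$ is rejected because $J_l'$ meets a selected $J_k'$. Sparseness gives $|J_l|\le\varepsilon\ell$. Since $c\varepsilon<1/2$, the interval $J_l$ lies to the left of $J_k$ and meets $[a-(i-1)\delta\ell/4,a]$. Cut this last interval into $q$ equal pieces. Each such $J_l$ lies in a piece or contains one of the $q+1$ endpoints. The $c'$-extensions of the pieces and of these $J_l$ lie in $J_k^{(i\delta/4)}$. Hence these $J_l$ contribute at most $(qS+2q+2)m_i\le(qS+2q+2)M_k/R$. Altogether,
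$$S\le3R^p\Lambda+2\Lambda(qS+2q+2)/R\le3R^p\Lambda+S/2+2,$$
which bounds $S$.

(b) Apply (4) to $J_k=[x+3^{k-1}s,x+3^ks]$, $1\le k\le m$, inside $[x,x+3^ms]$. This gives $m\,\mu([x-s,x+s])\le\Lambda\mu([x-3^ms,x+3^ms])$. Take $m\ge2\Lambda$ and iterate.

(c) For nondecreasing $L$, $\mu(J_k^{(1)})\le2\mu(J_k)$. For nonincreasing $L$, use coordinates in which $J=[0,1]$. At most one $J_k$ is longer than $1/2$. The extensions of the others have total length at most $2$ and lie where $L\le L(-1/2)\le2\mu(J^{(1)})$. ∎

## 3. Main result

**Theorem 2.** Let $n\ge1$ and let $L:[0,\infty)\to(0,\infty)$ be continuous. The following are equivalent.

(i) Problem 1 is solvable for some $T_c>0$.

(ii) Problem 1 is solvable for every $T_c>0$.

(iii) $L$ satisfies the packing condition (4).

Under (iii), $K$ can be chosen to depend only on $n$ and $\Lambda$, with $|h(w,t)|/(1+|w|)$ bounded on bounded time intervals.

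Since (ii) implies (i), two implications remain.

### 3.1. Proof that (i) implies (iii)

The solution for $u=0$ vanishes for $t\ge T_c$, by (3). Thus $0\in\mathcal H(0,t)$ for almost all $t\ge T_c$.

Let $\delta=1/(C_nK)$ and $c=C_nK$, with sufficiently large constants. Take $J\subset[T_c,\infty)$ with $J^{(c)}\subset(0,\infty)$, and non-overlapping subintervals $J_k=[a_k,b_k]$ of lengths $\ell_k$. Put $U_k=[a_k-\delta\ell_k,a_k]$ and $m_k=\mu(U_k)$. Call $J_k$ a *drop* if $\mu(J_k)\le\delta m_k$. The masses $m_k$ of the other intervals sum to at most $\mu(J)/\delta$.

*Each drop forces a correction.* Let $y$ vanish before $U_k$, with $y^{(n+1)}=L$ on $U_k$ and $y^{(n+1)}=0$ afterwards. Let $u=0$ on $[0,a_k]$ and $u=y$ after $a_k$. The noise is at most $N=m_k(\delta\ell_k)^n$, and $z(a_k)=0$. Lemma 1(a) with $\rho=\ell_k$ gives
$$K\omega_j(N,b_k)\le C_nK\delta\,m_k\ell_k^{n-j}\le\tfrac12m_k\ell_k^{n-j}.$$
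Since $y^{(n)}=m_k$ and $|y^{(j)}|\le m_k(2\ell_k)^{n-j}$ on $J_k$, we obtain
$$z_n(b_k)\ge m_k/2,\qquad |z_j(b_k)|\le C_nm_k\ell_k^{n-j}. \tag{6}$$

*The corrections can be superposed.* Let $(z^k,u^k)$ be this solution and its input on $J_k$, and zero before $J_k$. After $b_k$, continue by $\dot z_j^k=z_{j+1}^k$ and $u^k=z_0^k$. Both $z_0^k-u^k$ and the injection vanish outside $J_k$. The constraint $v\in\mathcal H(w,t)$ has no memory, so the sum $z=\sum z^k$ over the drops solves (2), for $t\ge T_c$, with the input $u=\sum u^k$.

Let $E$ be the sum of the $m_k$ over the drops, and let $b$ be the right endpoint of $J$. By (6), $z_n(b)\ge E/2$ and $|u|\le C_nE|J|^n$ on $[0,b]$. Now regard $u$ as noise on the signal $y=0$. Then (3) and Lemma 1(a), with $\rho=(c+1)|J|$, give
$$E/2\le C_nK\big(E(c+1)^{-n}+\mu(J^{(c)})\big).$$
By the choice of $c$, the first term on the right can be absorbed on the left. Therefore
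$$\sum_k\mu(J_k^{(\delta)})\le C_nK\,\mu(J^{(c)}). \tag{7}$$

Any other $J$ with $J^{(c)}\subset(0,\infty)$ lies in $[0,2T_c]$. There $L$ is between two positive constants, so an inequality of the form (7) holds trivially. Hence $P(\delta,c)$ holds, and Lemma 3(a) gives (4). ∎

### 3.2. Design of the injection

Assume (4). Let $T_1$ be an integer power of $2$ with $4T_1\le T_c$, and use Lemma 2 up to time $T_1$.

Add to $L$ the continuous function that equals $\bar L$ on $[0,T_1]$, is affine on $[T_1,2T_1]$ and vanishes afterwards. By Lemma 3(c), the sum satisfies (4) with constant $\max(\Lambda,5)$. Until the last lines of Section 3.4, $L$, $\mu$ and $\omega_j$ refer to this sum.

**Windows.** Let $A\ge2$, and define the levels $r_i=A^i$, $i\in\mathbb Z$. A *window of level $r$* is a maximal half-open dyadic interval $Q$ with
$$3Q\subset(0,\infty),\qquad |Q|^n\mu(3Q)\le r. \tag{8}$$
This is a Calderón–Zygmund stopping rule of the type used in [14]. The windows of each level form a locally finite partition of $(0,\infty)$, and lower levels refine higher ones. Every power of $2$, in particular $T_1$, is an endpoint at every level.

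A window $Q=[a,a+\ell)$ of level $r$ is *active* if
$$a\le34\ell\qquad\text{or}\qquad\mu([a-34\ell,\ a-\ell/2])\ge r/(2\ell)^n, \tag{9}$$
and *passive* otherwise.

**Shared gain.** Start from $2^{n+3}L$ and proceed upwards through the levels. On a passive window of level $r_i$, set $g_i=g_{i-1}$. On an active window $Q$, set
$$g_i=g_{i-1}+\frac1{|Q|}\Big(\frac{r_i}{|Q|^n}-\int_Qg_{i-1}\Big)_+ . \tag{10}$$
Thus each level adds only what the lower levels have not already supplied.

This recursion is well defined on each block $[2^k,2^{k+1})$. As $r\to0$, the windows there shrink uniformly. The dyadic parent $\widehat Q$ then violates the second condition in (8), and continuity gives $r/|Q|^n<2^n\mu(3\widehat Q)\le2^{n+3}\mu(Q)$. Hence we can take $g_i=2^{n+3}L$ at all sufficiently low levels.

**Injection.** Let $t\ge T_1$ and $Dr_{i-1}<|w|\le Dr_i$, and let $Q$ be the window of level $r_i$ containing $t$. Define
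$$
\begin{aligned}
Q\text{ active:}&\quad h_j=\binom nj\Big(\frac\lambda{|Q|}\Big)^jw\quad(1\le j\le n),\qquad h_{n+1}=\kappa g_i(t)\operatorname{sign}(w),\\
Q\text{ passive:}&\quad h_1=w/|Q|,\qquad h_2=\dots=h_{n+1}=0,
\end{aligned}\tag{11}
$$
and set $h(0,t)=0$. In an active window, the first $n$ equations form a linear high-gain observer [15].

The constants $D$ and $\kappa$ will depend only on $n$. Then $\lambda\ge1$ is taken large, and finally $A$ is taken large. Until Step 5 below, constants $C$ depend only on $n$ and $\Lambda$, and not on $\lambda$ or $A$.

### 3.3. Properties of the design

**Lemma 4.**

(a) Adjacent windows of one level have length ratio at most $2$. If $Q_1,\dots,Q_m$ are consecutive passive windows, then $|Q_l|\le32\cdot2^{-(l-k)/5}|Q_k|$ for $k\le l$.

(b) If $Q$ is an active window of level $r$, then $r/|Q|^j\le C_n\omega_j(r,t)$ for $t\in\overline Q$ and $0\le j\le n$.

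(c) If $Q'\subset Q$ are windows of levels $r'\le r$, and $\beta=\alpha/(n+\alpha)$, then
$$\frac{r'}{|Q'|^n}\le C\min\Big\{\Big(\frac{|Q'|}{|Q|}\Big)^\alpha,\Big(\frac{r'}r\Big)^\beta\Big\}\frac r{|Q|^n}.$$

(d) There is $\Gamma=\Gamma(n,\Lambda)$ such that, for every window $Q$ of level $r_i$ and every interval $I\subset Q$,
$$\int_Ig_i\le\Gamma\Big(\frac{|I|}{|Q|}\Big)^\alpha\frac{r_i}{|Q|^n}.$$

*Proof.* (a) If $Q'$ is adjacent to $Q$ and $|Q'|\le|Q|/4$, then $3\widehat{Q'}\subset3Q$. This contradicts the maximality of $Q'$.

Now let $Q_k=[a_k,a_k+\ell_k)$, $0\le k\le5$, be consecutive windows with $\ell_1,\dots,\ell_5\ge\ell_0$. Then $a_5-a_0\le31\ell_5$ and $a_5-\ell_5/2\ge a_4\ge a_0+4\ell_0$. Thus
$$3\widehat{Q_0}\subset[a_0-3\ell_0,\ a_0+4\ell_0]\subset[a_5-34\ell_5,\ a_5-\ell_5/2].$$
Since $\widehat{Q_0}$ violates (8), $Q_5$ is active. So, inside a passive run, a window with five successors has one among them of at most half its length. Iterating, with at most four remaining doublings, gives the estimate.

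(b) In the first case of (9), use $f(s)=r(s/t)^j$ and $t\le35\ell$. In the second, let $f$ start from zero, with $f^{(n+1)}=\vartheta L$ on the interval in (9) and zero elsewhere. Choose $\vartheta\le1$ so that $\int f^{(n+1)}=r/(35\ell)^n$. Then $|f|\le r$ on $[0,t]$ and $f^{(j)}(t)\ge r/(C_n\ell^j)$.

(c) Normalize $r=|Q|=1$. If $Q'\ne Q$, maximality and (5) give
$$r'/|Q'|^n<2^n\mu(3\widehat{Q'})\le C|Q'|^\alpha\mu(3Q)\le C|Q'|^\alpha.$$
For $Q'=Q$, the final bound is trivial. Consequently $(r'/|Q'|^n)^{n+\alpha}\le C(r')^\alpha$, which is the second bound.

(d) Keep this normalization. It suffices to consider dyadic $I$ with $|I|\le1/64$.

Among the windows $Q'\subset I$ that receive a positive addition in (10) at some level $r'\le r_i$, take the maximal ones, each with its highest such level. After that addition, the gain has integral exactly $r'/|Q'|^n$ over $Q'$. These windows are disjoint and too short for the first case of (9). Hence the initial gain and all additions from windows inside $I$ contribute at most
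$$2^{n+3}\mu(I)+2^n\sum\mu\big((Q')^{(34)}\big)\le C\mu(I^{(34)})\le C|I|^\alpha,$$
by Lemma 3(a),(b).

A dyadic $Q'$ with $I\subsetneq Q'\subset Q$ contributes at most $C(|I|/|Q'|)|Q'|^\alpha$ over all its levels, by (c) and $A\ge2$. Since $\alpha<1$, these terms sum to at most $C|I|^\alpha$. ∎

On a bounded time interval, Lemma 4(c) and the stabilization of $g_i$ at low levels show that $h$ is bounded for $|w|\le1$. For $|w|\ge1$, the window lengths are bounded below, so $h$ grows at most linearly in $w$. Hence solutions exist and extend globally [12].

### 3.4. Proof that (iii) implies (ii)

By Lemma 1(c), it suffices to treat $N>0$. Fix the level $r=r_i$ with $r/A^2<N\le r/A$. Steps 1–3 assume that $|w|<Dr$, and Step 4 verifies this.

**Step 1: error dynamics in one window.** On a window $[a,a+\ell)$ of level $r$, use the variables
$$s=(t-a)/\ell,\qquad x_j=\ell^je_j/r,\qquad W=w/r,\qquad G=\ell^{n+1}g_i/r.$$
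Then $|W-x_0|\le1/A$ and $\int_IG\le\Gamma|I|^\alpha$ for intervals $I\subset[0,1]$. The last equation becomes
$$\dot x_n=-V-\psi,\qquad |V|\le\kappa G,\qquad|\psi|\le G,\qquad\int_0^1|\psi|\le1. \tag{12}$$
When $|W|>D/A$, we have $V=\kappa G\operatorname{sign}(W)$ in an active window and $V=0$ in a passive one.

The other equations are
$$
\begin{aligned}
\text{active:}&\quad\dot x_j=x_{j+1}-\binom n{j+1}\lambda^{j+1}x_0+d_j\quad(0\le j<n),\\
\text{passive:}&\quad\dot x_0=x_1-x_0+d_0,\qquad\dot x_j=x_{j+1}+d_j\quad(1\le j<n).
\end{aligned}\tag{13}
$$
The terms $d_j$ account for the noise and for the use of lower levels when $|W|\le D/A$. By Lemma 4(c),
$$|d_j|\le\sigma:=C\lambda^nA^{-\beta}.$$
For fixed $\lambda$, this is arbitrarily small when $A$ is large. In particular, we assume $\sigma\le1$. Once $\kappa\ge1$ is fixed, choose $\tau\in(0,1)$ with $2n\kappa\Gamma(2\tau)^\alpha\le1$.

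**Step 2: passive windows.** Let $\phi$ be the first component of the solution of the passive equations (13) with $d=0$, the same initial values and the same input $x_n$. Then
$$\phi^{(n)}+\phi^{(n-1)}=x_n,\qquad|\phi-x_0|\le C_n\sigma.$$

Consider an interval on which $|x_n|\ge1$. We claim that it does not contain $n+1$ points, mutually at distance at least $\tau$, at which $|W|\le D/A$.

Otherwise, interpolate $\phi$ at these points by a function $p$ in the Chebyshev space spanned by $1,s,\dots,s^{n-1},e^{-s}$. By compactness, the coefficients of $p$ are at most $C(\tau)(\sigma+(D+1)/A)$. Rolle's theorem, applied first to $e^s(\phi-p)$ and then $n-1$ more times, gives a point of the interval where $x_n=p^{(n)}+p^{(n-1)}$. For large $A$, this contradicts $|x_n|\ge1$.

On such an interval, $V$ therefore vanishes outside $n$ intervals of length $2\tau$, and $\int|V|\le1$. Together with (12) and (13), this gives
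$$
\begin{aligned}
\sup|x_n|&\le|x_n(0)|+3,\\
\sup|x_j|&\le|x_j(0)|+\sup|x_{j+1}|+1\qquad(1\le j<n),\\
\sup|x_0|&\le\max\{|x_0(0)|,\ \sup|x_1|+1\}.
\end{aligned}\tag{14}
$$

Now consider a passive run with lengths $\ell_1,\ell_2,\dots$, starting with $|e_j|\le2^nr/\ell_1^j$ for all $j$. Lemma 4(a) gives $\sum_{k\le l}\ell_k^{-j}\le C_n\ell_l^{-j}$ for $j\ge1$. Sum (14) in the original variables, successively for $j=n,\dots,1$, and then use its last line. We obtain $|e_j|\le C_nr/\ell_l^j$ on the $l$-th window.

Hence there is $B=B(n)\ge2^n$ such that $|x_j|\le B$ throughout the run and at the start of the next window. This constant does not depend on $\kappa$. Set $\kappa=2B+1$.

**Step 3: active windows.** Suppose $|x_j(0)|\le B$ for all $j$. By (12), $x_n$ is bounded and $\alpha$-Hölder, with constants independent of $\lambda$ and $A$. The vector $\xi=(x_j/\lambda^j)_{0\le j<n}$ satisfies
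$$\dot\xi=\lambda(H\xi+\lambda^{-n}x_nb)+\tilde d,\qquad|\tilde d_j|\le\sigma,$$
where $H$ has characteristic polynomial $(\zeta+1)^n$ and $b$ is the last unit vector. Variation of constants gives
$$|\xi|\le C_n(B+\lambda^{-n}\sup|x_n|+\sigma).$$
For large $\lambda$, we therefore have $|x_0|\le D-2$, with a constant $D=D(n)\ge B+2$. Also $|x_j|\le C\lambda^j$ for all $j$.

Since $-H^{-1}b=\big(\binom nj\big)_{0\le j<n}$, the same formula and Hölder continuity give
$$\Big|\lambda^{n-j}x_j(s)-\binom njx_n(s)\Big|\le C\big(\lambda^ne^{-\lambda s/2}+\lambda^{-\alpha}+\lambda^n\sigma\big),\qquad j<n. \tag{15}$$
Choose $\lambda$, and then $A$, so that the right side is at most $1/4$ for $s\ge\tau$, and $\lambda^n(D+1)/A<1/4$.

For $s\ge\tau$, the inequality $|x_n|\ge1$ now implies that $W$ has the sign of $x_n$ and $|W|>D/A$. Thus
$$\frac d{ds}|x_n|\le-(\kappa-1)G=-2BG\qquad\text{whenever }s\ge\tau\text{ and }|x_n|\ge1.$$
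By (10), $\int_0^1G\ge1$. The choice of $\tau$ gives $\int_\tau^1G\ge1/2$ and $|x_n(\tau)|\le B+1$. Hence $|x_n(1)|\le1$. By (15), $|x_j(1)|\le1$ for all $j$, provided $\lambda\ge2^n+1$.

**Step 4: induction over the windows.** The window starting at $T_1$ has length $\ell\le T_1$ with $\ell^{n+1}\bar L\le r$, because of the term added to $L$. Lemma 2 gives
$$|e_j(T_1)|\le C_nA^{-1/(n+1)}r/\ell^j\le r/\ell^j$$
for large $A$. Steps 2 and 3 therefore apply in succession to all later windows.

They give $|e_0|\le(D-2)r$ for as long as $|e_0|<(D-1)r$, and the latter inequality implies $|w|<Dr$. By continuity of $e_0$, it never fails. All parameters are now fixed in terms of $n$ and $\Lambda$, and from here on $C$ may depend on them. If $\ell(t)$ is the length of the window of level $r$ containing $t$, we have proved
$$|w(t)|<Dr,\qquad|e_j(t)|\le Cr/\ell(t)^j,\qquad t\ge T_1. \tag{16}$$

**Step 5: comparison with the minimax error.** Just before a sharp rise of $L$, (16) is weaker than (3). The passive windows let us improve it.

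Fix $t\ge T_c$, take $\rho$ as in Lemma 1(b), and put $s_0=t-\rho/2$. The dyadic interval $I\ni s_0$ with $\rho/16<|I|\le\rho/8$ satisfies $3I\subset[t-3\rho/4,t-\rho/4]$. It therefore satisfies (8), and (16) gives $|e_j(s_0)|\le Cr/\rho^j$.

For times $s\in[s_0,t]$, define
$$E_j(s)=r\rho^{-j}+\int_{t-\rho}^s(s-s')^{n-j}L(s')\,ds'.$$
Lemma 1(a) gives $\omega_j(r,s)\le C_nE_j(s)$. Also $\int_{s_0}^sE_{j+1}\le E_j(s)$ for $j<n$. We prove $|e_j(s)|\le CE_j(s)$ by downward induction.

For $j=n$, take the maximal active windows $Q'$ of levels at most $r$ that meet $[s_0,s]$, each with its highest such level $r'$. They are disjoint, and (11) and Lemma 4(d) give
$$\int_{s_0}^s|v_{n+1}|\le\kappa\Gamma\sum r'/|Q'|^n.$$
Cut $[s_0,s]$ into $34$ equal pieces $I$, so that $I^{(34)}\subset[t-\rho,s]$. A window containing an endpoint of a piece contributes at most $CE_n(s)$, by Lemma 4(b). Every other window lies in a piece and satisfies the second case of (9). By $P(34,34)$, these contribute at most $C\mu([t-\rho,s])$ in total. Integrating $\dot e_n=-v_{n+1}-y^{(n+1)}$ proves the claim for $j=n$.

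For $1\le j<n$, only active windows contribute to $v_{j+1}$. Lemma 4(b) gives $|v_{j+1}(s)|\le C\omega_{j+1}(r,s)\le CE_{j+1}(s)$. Integrating $\dot e_j=e_{j+1}-v_{j+1}$ proves the claim for $j$. For $j=0$, it is contained in (16).

Finally, $[t/2,t]\subset[2T_1,\infty)$, where $L$ was not modified. Lemma 1(b),(c), applied to the original bound, gives
$$|e_j(t)|\le CE_j(t)\le C\omega_j(r,t)\le CA^2\omega_j(N,t).$$
This proves Theorem 2. ∎

**Remark 1.** The constants are not optimized. The design uses both past and future values of $L$. As in Problem 1, $N$ bounds the noise on all of $[0,t]$, and recovery of exactness after a burst of noise is not claimed. The necessity part concerns the structure (2), and does not cover differentiators with additional states.

### 3.5. Bounds received in real time

After $T_c$, the gains in [1] use only the current value of $L$, whereas (11) uses its graph. The next result shows that no finite number of continuously updated states can replace that information.

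**Theorem 3.** Let $n\ge1$ and $M,K,T_c>0$. Consider a causal system with inputs $(u,L)$, state in $\mathbb R^m$ and output $z_n$. Assume that, for every $T$:

- the output after $T$ is determined by the state at $T$ and the inputs on $[T,\infty)$;
- for $u=0$, the state at $T$ depends continuously on $L\in C[0,T]$.

Then (3), with $j=n$, fails for some positive, nonincreasing, Lipschitz $L$ with $|\dot L|\le ML$ almost everywhere.

*Proof.* We use the Borsuk–Ulam theorem, as in the theory of nonlinear widths [16]. Suppose (3) holds for all such $L$. For a small $\gamma=\gamma(n,K)$, put $d_k=\gamma^{-3k}$ and $\ell_k=\ell_0\gamma^{-2k}$, where $d_{m+1}e^{-M\ell_0}\le1$. Let $T\ge\max(T_c,2\ell_{m+2})$. For $\theta\in\prod_{k=1}^{m+1}[\ell_k,\ell_{k+1}]$, define
$$L_\theta(t)=\max\Big\{1,\ \max_{1\le k\le m+1}d_k\,e^{-M(t-T+\theta_k)_+}\Big\}.$$
These bounds belong to the stated class and equal $1$ for $t\ge T$.

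Fix $k$, and put $a=d_k\ell_k$ and $\tau=\ell_k/\gamma$. Apply the input $u(t)=a(t-T)_+^n/n!$ and observe $z_n(T+\tau)$.

If $\theta_k=\ell_k$, let $y$ start from zero, with $y^{(n+1)}=d_k$ on $[T-2\ell_k,T-\ell_k]$ and zero elsewhere. Then $y^{(n)}(T+\tau)=a$ and $N\le C_na\ell_k\tau^{n-1}$. Lemma 1(a) with $\rho=\tau$ gives $\omega_n\le C_n(\gamma a+\tau)\le C_n\gamma a$. Hence $z_n(T+\tau)>a/2$.

If $\theta_k=\ell_{k+1}$, take $y=0$ and $N=a\tau^n$. Now $L_\theta\le d_{k-1}$ for $t\ge T-\ell_{k+1}/2$. Lemma 1(a) with $\rho=\ell_{k+1}/2$ again gives $\omega_n\le C_n\gamma a$. Hence $z_n(T+\tau)<a/2$.

So parameters on opposite faces of the box produce different states at time $T$. The boundary of the box is an $m$-sphere, and we have a continuous map from it to $\mathbb R^m$ that separates every antipodal pair. This contradicts the Borsuk–Ulam theorem. ∎

## 4. Examples and state-of-the-art comparison

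The comparisons below are analytical.

**Example 1 (a decaying bound).** The first example of [1] uses $L(t)=0.1e^{-t}$ and $n=1$. After $T_c$, its second injection contains the term $6M^2w$, with $M\ge1$.

Start from $z(t-1)=0$, and choose the noise on $y=0$ so that $w$ equals a constant $\varepsilon\ge L(t-1)$ on $(t-1,t]$. This noise has amplitude at most $C\varepsilon$, with $C$ depending only on $M$, and produces $|z_1(t)|\ge6M^2\varepsilon$. The worst-case error of [1, 3] thus remains of order at least $N$ as $t\to\infty$.

Since $L$ is monotone, Theorem 2 and Lemma 1(a) give instead
$$|e_1(t)|\le C\,(N/t+e^{-t/2}),\qquad t\ge T_c,$$
together with exactness for $N=0$.

**Example 2 (a bounded logarithmic derivative is not necessary).** By Lemma 3(c), Problem 1 is solvable for $L=e^{t^2}$, for $L=e^{-t^2}$, and for every positive sum of two nonnegative continuous monotone functions. One constant $K(n)$ serves for all these bounds and all $T_c$. The first two are outside the class of [1, 3, 8].

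**Example 3 (it is not sufficient either).** For any $M>0$, the bound
$$L(t)=\sum_{k\ge1}\operatorname{sech}\big(M(t-2^k)\big)$$
is smooth, positive and bounded, with $|\dot L|\le ML$. For $x=2^k$, the mass $\mu([x-1,x+1])$ is bounded below, while $\mu([x/2,2x])$ is bounded above. Thus (5) fails, and no injection solves Problem 1.

The proof also gives a rate. Suppose (3) holds with constant $K$ on $[T_c,2x]$, where $x=2^k\ge T_c$. With $\delta$ and $c$ as in Section 3.1, put $q=1+2/\delta$. Apply (7) to $J=[x,x+x/(2c)]$ and those intervals $[x+q^{i-1},x+q^i]$, $i\ge1$, that it contains. Each of their $\delta$-extensions contains $[x-1,x+1]$. It follows that $\log x\le CK\log(2K)$, with $C$ depending only on $n$ and $M$.

Hence, on $[T_c,T]$ with $T$ large, every injection differentiator for this bound loses a factor of order at least $\log T/\log\log T$ against the minimax error.

## 5. Conclusion

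For a known positive continuous bound, the packing condition (4) characterizes when an injection differentiator can be exact in predefined time and order-optimal at every unknown noise amplitude. The condition does not depend on the order or the deadline. It permits arbitrarily fast monotone growth and decay, and it fails for some bounds with arbitrarily small logarithmic derivative.

Three questions remain open here: whether (4) also permits recovery after bursts of noise, whether the gains can be computed from the past of $L$ alone, and how much additional states enlarge the admissible class when $L$ is known in advance.

## References

[1] R. Aldana-López, D. Gómez-Gutiérrez, M. A. Trujillo, M. Navarro-Gutiérrez, J. Ruiz-León, H. M. Becerra. A predefined-time first-order exact differentiator based on time-varying gains. *Int. J. Robust Nonlinear Control*, 2021. arXiv:2104.02140.

[2] A. Levant. Higher-order sliding modes, differentiation and output-feedback control. *Int. J. Control* 76, 2003.

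[3] A. Levant, M. Livne. Globally convergent differentiators with variable gains. *Int. J. Control* 91, 2018.

[4] E. Cruz-Zavala, J. A. Moreno. Levant's arbitrary-order exact differentiator: a Lyapunov approach. *IEEE Trans. Automat. Control* 64, 2019.

[5] R. Seeber, H. Haimovich, M. Horn, L. Fridman, H. De Battista. Robust exact differentiators with predefined convergence time. arXiv:2005.12366.

[6] J. A. Moreno. Arbitrary order fixed-time differentiators. arXiv:2011.02012.

[7] R. Aldana-López, R. Seeber, D. Gómez-Gutiérrez, M. T. Angulo, M. Defoort. Designing predefined-time differentiators with bounded time-varying gains. arXiv:2106.06429.

[8] D. Gómez-Gutiérrez, R. Aldana-López, R. Seeber, M. T. Angulo, L. Fridman. An arbitrary-order exact differentiator with predefined convergence time bound for signals with exponential growth bound. *Automatica*, 2023.

[9] R. Aldana-López, R. Seeber, H. Haimovich, D. Gómez-Gutiérrez. On inherent limitations in robustness and performance for a class of prescribed-time algorithms. *Automatica*, 2023.

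[10] R. Seeber, H. Haimovich. Optimal robust exact differentiation via linear adaptive techniques. arXiv:2111.12638.

[11] R. Seeber, H. Haimovich. Deterministically optimal robust exact differentiators of arbitrary order. arXiv:2609.15564.

[12] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[13] B. Franchi, C. Pérez, R. L. Wheeden. Self-improving properties of John–Nirenberg and Poincaré inequalities on spaces of homogeneous type. *J. Funct. Anal.* 153, 1998.

[14] C. Fefferman. The uncertainty principle. *Bull. Amer. Math. Soc.* 9, 1983.

[15] H. K. Khalil, L. Praly. High-gain observers in nonlinear feedback control. *Int. J. Robust Nonlinear Control* 24, 2014.

[16] R. A. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.
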